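# The Finite-Sample Risk of the k-Nearest-Neighbor Classifier in Fractional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

*For smooth densities in $\mathbb R^n$, the k-nearest-neighbor classifier with $m$ reference vectors can attain an excess risk of order $m^{-4/(n+4)}$. We show that $n$ cannot be replaced here by a fractal dimension. First, consider any compactly supported feature distribution whose local dimension is at least $d>1$. Suppose that a sequence $k_m=o(m)$ with bounded increments gives excess risk $O(m^{-\gamma})$, with $\gamma>2/(d+2)$, for almost every affine posterior probability. We prove that the distribution must be a countable mixture of densities on $C^1$ manifolds. Second, for every Ahlfors regular distribution of noninteger dimension $d$, the excess risk averaged over affine posteriors has exact order $1/k+(k/m)^{2/d}$ for all odd $k<m$. If also $d>1$ and $k/m$ is small, this formula holds within a factor $\log^3 m$ for almost every individual smooth posterior whose distribution has positive density at one half.*

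## 1 Introduction

Cover and Hart [5] determined the risk of the k-nearest-neighbor classifier for an infinite reference sample. For a sample of finite size $m$, drawn from sufficiently smooth densities in $\mathbb R^n$, two results describe what remains to be gained.

1. For fixed $k$, Snapp and Venkatesh [20, 21], building on [6, 18], expanded the risk as $R_\infty+c_2m^{-2/n}+c_3m^{-3/n}+\cdots$.
2. For growing $k$, Hall, Park and Samworth [8] showed that the excess over the Bayes risk behaves like $C_1/k+C_2(k/m)^{4/n}$, whose minimum has order $m^{-4/(n+4)}$. (See also [3].)

Both results rest on a cancellation. The neighbors of a test point lie at a distance of order $(k/m)^{1/n}$, but their centroid is much closer. This is why the first expansion has no term in $m^{-1/n}$.

The first hypothesis of [20] is that the features have a density. Data often occupy a much thinner set, and it is tempting to keep the formulas and read $n$ as an intrinsic dimension $d$. Upper bounds that use only the distance to the neighbors do survive this substitution [4, 13, 14], but they give the slower rates $m^{-1/d}$ and $m^{-2/(d+2)}$. The matching lower bound in [13] concerns Lipschitz targets, so it does not say what happens for smooth ones. Boundary effects are known to slow local averages for particular designs [7]. We ask which distributions permit the faster rates at all.

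Our first result is a converse to the classical theory. For a compactly supported distribution of dimension at least $d>1$, and a gradually varying $k=o(m)$, any improvement of the exponent $2/(d+2)$ on almost all affine problems forces the distribution to consist of densities on manifolds. Our second result needs no condition on $k$. If balls of radius $\rho$ centered in the support have probability comparable to $\rho^d$, and $d$ is not an integer, then the excess risk, averaged over affine problems, has exact order

$$\frac1k+\Big(\frac km\Big)^{2/d}.\tag{1}$$

Thus such a distribution has the exponent of a smooth distribution of dimension $2d$. No self-similarity is assumed. A third result establishes (1), up to a logarithmic factor, for generic individual problems.

The closest earlier work belongs to geometric measure theory. Mattila and Preiss [16] and Villa [22] connected the centroids of balls with rectifiability, for measures with density bounds in a given integer dimension. Obstructions in noninteger dimension appear in [11, 19]. From this literature we take the idea of differentiating a smoothed centroid and comparing the trace of the derivative with the growth of the measure. The classifier requires two further statements, which to our knowledge are new. Proposition 4.1 assumes neither a density bound nor a dimension. Lemma 4.2 shows that the centroid is displaced at *every* scale, so that no fortunate choice of $k$ escapes.

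Section 2 describes the classifier, and Section 3 states the hypotheses and theorems. The proofs occupy Section 4. Section 5 gives examples, and Section 6 concludes.

We write $B(\rho,x)$ for the closed Euclidean ball of radius $\rho$ about $x$, and $\mathcal H^\ell$ for $\ell$-dimensional Hausdorff measure. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

## 2 The k-nearest-neighbor classifier

A feature vector $X\in\mathbb R^n$ has distribution $F$ with support $\mathcal S$, and we put $\psi(\rho,x)=F(B(\rho,x))$. Its label $L\in\{1,2\}$ satisfies

$$\mathbf P[L=1\mid X=x]=\tfrac12+g(x).$$

The reference sample consists of $m$ independent copies of $(X,L)$. For odd $k<m$, the classifier assigns to $x$ the majority label $L'$ of the $k$ reference vectors nearest to $x$. Distance ties are broken at random.

To describe the neighbors, give each reference vector $Y$ the score

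$$F\{y:\|y-x\|<\|Y-x\|\}+\xi\,F\{y:\|y-x\|=\|Y-x\|\},$$

where $\xi$ is an independent uniform variable on $[0,1]$. The scores are independent and uniform, and the $k$ smallest identify the neighbors. Let $F_{x,u}$ be the law of $Y$ given that its score is at most $u$. This law is carried by the ball of radius

$$\rho(u,x)=\min\{\rho:\psi(\rho,x)\ge u\}$$

about $x$, and equals $F/u$ in the interior of that ball.

The $(k+1)$st smallest score $U$ has the $\mathrm{Beta}(k+1,m-k)$ distribution, whatever $x$ is. Given $U$, the neighbors, taken in random order, are independent with law $F_{x,U}$. The beta moments and Markov's inequality give

$$\mathbf E U^s\asymp(k/m)^s\quad(s>0\text{ fixed}),\qquad \mathbf P\Big[\frac{k}{4m}\le U\le\frac{8k}{m}\Big]\ge\frac12.\tag{2}$$

Define the local average and the *drift* by

$$g_u(x)=\int g\,dF_{x,u},\qquad b_u(x)=\int(y-x)\,F_{x,u}(dy).$$

For $u'\le u$, the law $F_{x,u}$ is a mixture in which $F_{x,u'}$ has weight $u'/u$. Hence

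$$\|b_u(x)-b_{u'}(x)\|\le2\rho(u,x)\,(1-u'/u).\tag{3}$$

## 3 Finite-sample risk

Let $R_{m,k}=\mathbf P[L'\ne L]$ for an independent test pair $(X,L)$. Let $R_B$ be the Bayes risk, and let $\Delta_{m,k}=R_{m,k}-R_B$. The risk conditional on $X=x$ is $R_{m,k}(x)$, and its limit for fixed $k$ is $R_{\infty,k}(x)$.

An *affine problem* is one with

$$g(x)=\langle a,x\rangle-a_0,\qquad \|a\|\le\tfrac18,\quad |a_0|\le\tfrac38.$$

Averages over affine problems, and the phrase "almost every", refer to Lebesgue measure on these parameters. The average of $\Delta_{m,k}$ is denoted by $\bar\Delta_{m,k}$.

### 3.1 Hypotheses

**H1.** $F$ is a Borel probability measure with $\mathcal S\subset B(1,0)$.

**H2.** $F$ is Ahlfors regular of dimension $d>0$: for some $\Lambda\ge1$,
$$\Lambda^{-1}\rho^d\le\psi(\rho,x)\le\Lambda\rho^d\qquad(x\in\mathcal S,\ 0<\rho\le2).$$

**H3.** The odd integers $k_m$ satisfy $k_m/m\to0$ and $\sup_m|k_{m+1}-k_m|<\infty$.

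REMARKS: Hypothesis H1 asks only for compact support, since the features can be rescaled. Hypothesis H2 holds for the natural measure on a self-similar set with the open set condition. It is preserved by bi-Lipschitz maps, and by multiplication by densities bounded above and away from zero. Hypothesis H3 covers every rounded power law $k_m\approx Cm^s$ with $0\le s<1$. No theorem uses both H2 and H3.

We call a measure *rectifiable* if it is a countable sum of measures, each absolutely continuous with respect to surface measure on a $C^1$ submanifold of $\mathbb R^n$. The submanifolds may have different dimensions, from $0$ to $n$. The local dimension $\lim_{\rho\to0}\log\psi(\rho,x)/\log\rho$ is an integer at almost every point of a set on which $F$ is rectifiable. Put

$$\mathcal S_d=\Big\{x\in\mathcal S:\ \liminf_{\rho\to0}\frac{\log\psi(\rho,x)}{\log\rho}\ge d\Big\}.$$

### 3.2 The main theorems

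**Theorem 3.1** *Assume H1 and H3. Let $d>1$ and $\gamma>2/(d+2)$. Suppose that $\Delta_{m,k_m}=O(m^{-\gamma})$ for almost every affine problem, with a constant that may depend on the problem. Then the restriction of $F$ to $\mathcal S_d$ is rectifiable.*

*In particular, this rate is impossible if $d$ is not an integer and $F$ has local dimension $d$ on a set of positive probability.*

**Theorem 3.2** *Assume H1 and H2, with $d$ not an integer. Then for all $m$ and all odd $k<m$,*

$$\bar\Delta_{m,k}\asymp\frac1k+\Big(\frac km\Big)^{2/d},$$

*with constants depending only on $n$, $d$ and $\Lambda$. Hence $\min_k\bar\Delta_{m,k}\asymp m^{-2/(d+2)}$.*

*For fixed $k$, the average over affine problems of $\int|R_{m,k}(x)-R_{\infty,k}(x)|\,F(dx)$ has exact order $m^{-1/d}$ as $m\to\infty$.*

**Theorem 3.3** *Assume H1 and H2, with $d>1$ not an integer, and fix $g_0\in C^2(\mathbb R^n)$. For Lebesgue almost every polynomial $q$ of degree at most three such that $g=g_0+q$ satisfies $|g|\le\frac12$ on $\mathcal S$, the limit*

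$$h=\lim_{t\downarrow0}\frac{F\{|g|\le t\}}{2t}$$

*exists and is finite, and the following holds. If $h>0$, there are constants $c,C>0$, depending on the problem, such that for all $m\ge2$ and all odd $k\le cm$,*

$$\frac{c}{\log^3m}\Big[\frac1k+\Big(\frac km\Big)^{2/d}\Big]\le\Delta_{m,k}\le C\Big[\frac1k+\Big(\frac km\Big)^{2/d}\Big].$$

REMARKS: The threshold in Theorem 3.1 is sharp. By (8) below, every $F$ satisfying H2 attains $\gamma=2/(d+2)$ for almost every affine problem. For a smooth positive density on a smooth closed $d$-manifold the drift is $O(u^{2/d})$, and (8) gives $\gamma=4/(d+4)$.

Theorem 3.3 holds for all small values of $k/m$ at once, so $k$ may be tuned with full knowledge of the problem. Its notion of a generic posterior is that of prevalence [10]. The condition $h>0$ says that the decision surface really passes through the data. For almost every choice of the nonconstant coefficients of $q$, the proof shows that $h$ is a probability density in the constant coefficient.

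Theorems 3.2 and 3.3 remain valid for any fixed metric that is bi-Lipschitz equivalent to the Euclidean one, with constants depending on that metric. Their proofs use the shape of the neighborhoods only through (3) and (14), up to constant factors.

## 4 Proofs

### 4.1 Risk and drift

Draw $k$ independent labels, each equal to 1 with probability $\frac12+s$. Let $\pi_k(t,s)$ be the probability that their majority differs from the Bayes label of a point with $g=t$. By Section 2,

$$\Delta_{m,k}=\mathbf E\int2|g|\,\pi_k(g,g_U)\,dF.\tag{4}$$

For $t\neq0$, symmetry, Hoeffding's inequality and Pinsker's inequality give, respectively,

$$\pi_k\ge\tfrac12\ \text{ if }ts\le0,\qquad \pi_k\le e^{-2ks^2}\ \text{ if }ts>0,\qquad \pi_k\ge\tfrac14\ \text{ if }|s|\le\frac1{8\sqrt k}.\tag{5}$$

In an affine problem, $g_u(x)=g(x)+\beta$, where $\beta=\langle a,b_u(x)\rangle$ and $|\beta|\le\frac14$. Fix $x$, $a$ and $u$. Move $a_0$ away from $\langle a,x\rangle$ in a direction that makes $\beta g(x)\le0$. By (5), we have $\pi_k(g(x),g_u(x))\ge\frac14$ on an interval of values of $a_0$ with endpoint $\langle a,x\rangle$ and length

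$$\max\Big\{|\langle a,b_u(x)\rangle|,\ \frac1{8\sqrt k}\Big\}\le\frac14.\tag{6}$$

On the other hand, $\pi_k\le e^{-kg(x)^2/2}$ when $|g(x)|>2|\beta|$. Integrating (4) over $a_0$ and $a$, we find that under H1 alone

$$\bar\Delta_{m,k}\asymp\frac1k+\mathbf E\int\|b_U\|^2\,dF,\tag{7}$$

with constants depending only on $n$.

There is a similar upper bound for a single problem. Suppose that $F\{|g|\le t\}\le Ct$ for all $t>0$, and that $|g_u-g|\le Cu^s$ on $\mathcal S$. Splitting the integral in (4) at $|g|=2CU^s$ and using (2), we obtain

$$\Delta_{m,k}\le C\,\mathbf EU^{2s}+\int2|g|e^{-kg^2/2}\,dF\le C\Big[\frac1k+\Big(\frac km\Big)^{2s}\Big].\tag{8}$$

The first supposition holds for almost every affine problem, because a distribution function is differentiable almost everywhere.

### 4.2 A small drift forces rectifiability

We use four standard facts [15, Chapters 2, 6, 9 and 15].

(a) For $F$-almost every $x$, $\liminf_{\rho\to0}\psi(\rho,x)/\rho^n>0$. For almost every $x$ in a Borel set $A$, $F(B(\rho,x)\setminus A)/\psi(\rho,x)\to0$.

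(b) If $\limsup_{\rho\to0}\psi(\rho,x)/\rho^\ell<\infty$ on a Borel set $A$, then $F|_A\ll\mathcal H^\ell$.

(c) If a compactly supported measure $\nu$ has $\iint\|x-y\|^{-1}d\nu\,d\nu<\infty$, then its image under $x\mapsto\langle a,x\rangle$ is absolutely continuous for almost every $a$.

(d) Suppose that each $x\in A$ has an $\ell$-dimensional subspace $W$ with $\operatorname{dist}(y-x,W)=o(\|y-x\|)$ as $y\to x$ in $A$. Then countably many $\ell$-dimensional $C^1$ submanifolds cover $A$ up to an $\mathcal H^\ell$-null set.

**Proposition 4.1** *Assume H1, and let $0<\varepsilon\le1$ and $\rho_0>0$. Let $A\subset\mathcal S$ be a Borel set such that*

$$\Big\|\int_{B(\rho,x)}(y-x)\,F(dy)\Big\|\le\rho^{1+\varepsilon}\psi(\rho,x)\qquad(x\in A,\ 0<\rho\le\rho_0).\tag{9}$$

*Then $F|_A$ is rectifiable.*

*Proof.* Partitioning space into cubes of diameter $s$ shows that $\int\psi(8s,x)/\psi(s,x)\,F(dx)\le C$. Take $s=2^{-j}$ and apply the Borel–Cantelli lemma. For almost every $x$ and all small $\rho$, it follows that

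$$\psi(2\rho,x)\le C\log^2(1/\rho)\,\psi(\rho/2,x).$$

Fix $x\in A$ with this property and with both properties in (a). All radii below are small, depending on $x$.

*Step 1: a matrix that measures dimension.* With $z=(y-x)/\rho$, define

$$Z_\rho=\int(1-\|z\|^2)_+^2\,F(dy),\qquad V_\rho(x)=\int(y-x)(1-\|z\|^2)_+^2\,F(dy),$$

$$J_\rho=\frac4{Z_\rho}\int(1-\|z\|^2)_+\,zz^{\mathsf T}\,F(dy).$$

Then $Z_\rho\ge\frac12\psi(\rho/2,x)$, and $J_\rho$ is positive semidefinite. Direct calculation gives

$$DV_\rho(x)=Z_\rho(J_\rho-I),\qquad \frac{d\log Z_\rho}{d\log\rho}=\operatorname{tr}J_\rho,\qquad \frac4{Z_\rho}\int(1-\|z\|^2)_+\,dF=4+\operatorname{tr}J_\rho.\tag{10}$$

Put $\kappa=\varepsilon/13$. Let $W(\rho)$ be the span of the eigenvectors of $J_\rho$ with eigenvalues in $[1-\rho^\kappa,1+\rho^\kappa]$, and let

$$\ell=\ell(x)=\liminf_{\rho\to0}\dim W(\rho).$$

This is a Borel function of $x$, since $\dim W(\rho)$ is upper semicontinuous in $(\rho,x)$. For small $\rho$ we have $\operatorname{tr}J_\rho\ge\ell(1-\rho^\kappa)$. Integrating the second identity in (10) gives $Z_\rho\le C\rho^\ell$, and hence

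$$\limsup_{\rho\to0}\psi(\rho,x)/\rho^\ell<\infty.\tag{11}$$

*Step 2: flatness at smaller scales.* The kernel defining $V_\rho$ is a mixture of indicators of balls. So (9) gives $\|V_\rho(y)\|\le\rho^{1+\varepsilon}\psi(2\rho,x)$ for all $y\in A\cap B(\rho,x)$. The map $z\mapsto z(1-\|z\|^2)_+^2$ has a Lipschitz derivative. Taylor's formula and (10) therefore give, for $y\in A\cap B(s,x)$ and $s\le\rho$,

$$\|(J_\rho-I)(y-x)\|\le C\log^2(1/\rho)\,\big(\rho^{1+\varepsilon}+s^2/\rho\big).$$

If $\rho^{1+10\kappa}\le s\le\rho^{1+3\kappa}$, the right side is at most $s\rho^{2\kappa}$. For such $s$, the definition of $W(\rho)$ yields

$$\operatorname{dist}(y-x,W(\rho))\le s\rho^\kappa\qquad(y\in A\cap B(s,x)).\tag{12}$$

*Step 3: the subspaces converge.* By (a), $Z_s\ge s^{n+1}$ for small $s$, and always $Z_s\le1$. By (10), the integral of $\operatorname{tr}J_s\,ds/s$ over $[\rho^{1+4\kappa},\rho^{1+3\kappa}]$ is thus at most $2(n+1)\log(1/\rho)$. So this interval contains an $s$ with $\operatorname{tr}J_s\le K:=2(n+1)/\kappa$.

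Choose a small $\rho_1$ with $\dim W(\rho_1)=\ell$. Then choose successively

$$\rho_{j+1}\in[\rho_j^{1+4\kappa},\rho_j^{1+3\kappa}]\quad\text{with}\quad\operatorname{tr}J_{\rho_{j+1}}\le K,$$

and write $W_j=W(\rho_j)$. Since $(1+4\kappa)^2\le1+10\kappa$, estimate (12) applies with $\rho=\rho_j$ to every $s\in[\rho_{j+2},\rho_{j+1}]$.

For $i\ge2$, define $J_i'$ as $J_{\rho_i}$ with the integral in its numerator restricted to $A$. The kernel $(1-\|z\|^2)_+$ is also a mixture of indicators of balls. So (a) and the last identity in (10) give $\|J_i'-J_{\rho_i}\|\le\frac14$, provided that $\rho_1$ is small. Let $W_i'$ be the span of the eigenvectors of $J_i'$ with eigenvalues at least $\frac12$. By Weyl's inequality, $\dim W_i'\ge\dim W_i$.

Let $i\in\{j+1,j+2\}$, let $e$ be a unit vector orthogonal to $W_j$, and let $\Pi$ denote orthogonal projection. From (12) and (10),

$$\tfrac12\|\Pi_{W_i'}e\|^2\le\langle J_i'e,e\rangle\le(4+K)\rho_j^{2\kappa}.$$

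In particular $W_i'\cap W_j^\perp=\{0\}$. Therefore

$$\ell\le\dim W_{j+1}\le\dim W_{j+1}'\le\dim W_j,$$

and by induction all these dimensions equal $\ell$. For subspaces of equal dimension, the preceding bound implies $\|\Pi_{W_i'}-\Pi_{W_j}\|\le C\rho_j^\kappa$. Comparing both $W_j$ and $W_{j+1}$ with $W_{j+2}'$, we obtain $\|\Pi_{W_{j+1}}-\Pi_{W_j}\|\le C\rho_j^\kappa$. These bounds are summable, so $W_j$ converges to an $\ell$-dimensional subspace $W$.

If $y\in A$ and $\rho_{j+2}\le\|y-x\|\le\rho_{j+1}$, then (12) gives $\operatorname{dist}(y-x,W_j)\le\rho_j^\kappa\|y-x\|$. Hence $\operatorname{dist}(y-x,W)=o(\|y-x\|)$. Now divide the admissible points $x$ according to the value of $\ell(x)$, and apply (d), (11) and (b) to each part. ∎

### 4.3 Proof of Theorem 3.1

We may assume that $\gamma<1$. Put $\alpha=\gamma/(2-2\gamma)$, so that $\alpha>1/d$. We shall verify (9) at almost every point of $\mathcal S_d$.

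Let $\Omega_M$ be the set of parameters $(a,a_0)$ for which $\Delta_{m,k_m}\le Mm^{-\gamma}$ whenever $m\ge M$. These sets increase to a set of full measure. Write $\Omega_M^a$ for the section at $a$. Call $a$ *$M$-good* for $x$ if every interval of length at most $1/M$ with endpoint $\langle a,x\rangle$ has at least half its length in $\Omega_M^a$. Let $A_M$ be the set of $x\in\mathcal S_d$ for which the $M$-good vectors fill at least half of $B(\frac18,0)$.

Since $d>1$, the restriction of $F$ to $\mathcal S_d$ is a countable sum of measures to which (c) applies. Lebesgue's density theorem and Fubini's theorem then show that, for almost every $x\in\mathcal S_d$ and almost every $a$, the number $\langle a,x\rangle$ is a density point of some $\Omega_M^a$. So the sets $A_M$ exhaust $\mathcal S_d$ up to a null set. Fix a large $M$ with $F(A_M)>0$. Constants may now depend on $M$.

Let $a$ be $M$-good for $x$, and let $s$ be the length in (6). The integral of $|\langle a,x\rangle-a_0|$ over the part of that interval in $\Omega_M^a$ is at least $\frac18\min(s,1/M)^2\ge cs^2$. Also, $\int\langle a,b\rangle^2da\ge c\|b\|^2$ over any set that fills half of $B(\frac18,0)$. Integrating (4) over $\Omega_M$ therefore gives

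$$\frac1{k_m}+\mathbf E\int_{A_M}\|b_U\|^2\,dF\le Cm^{-\gamma}\qquad(m\ge M).\tag{13}$$

The mean of $U$ is $p_m=(k_m+1)/(m+1)$, and its standard deviation is at most $p_mk_m^{-1/2}$. Given a small $u>0$, let $m\ge M$ be the first index with $p_m\le u$. By H3, this index exists and $|p_m/u-1|\le C/k_m$. By (13), $u\ge p_m\ge cm^{\gamma-1}$, so that

$$1/k_m\le Cm^{-\gamma}\le Cu^{2\alpha}.$$

Chebyshev's inequality gives $|U/u-1|\le Cu^\alpha$ with probability at least $\frac12$. By (13), there is consequently a number $u'$ with

$$|u'/u-1|\le Cu^\alpha,\qquad \int_{A_M}\|b_{u'}\|^2\,dF\le Cu^{2\alpha}.$$

Choose $N$ with $\alpha-1/N>1/d$. For large $j$, let $u_j$ be the number $u'$ obtained from $u=j^{-N}$. Since $N\alpha>1$, we have $u_j/u_{j+1}=1+O(1/j)$. By the Borel–Cantelli lemma, almost every $x\in A_M$ satisfies $\|b_{u_j}(x)\|\le j^{1-N\alpha}$ for all large $j$.

Fix such an $x$ and a small $\rho$, and put $u=\psi(\rho,x)$. Then $F_{x,u}$ is the normalized restriction of $F$ to $B(\rho,x)$. Apply (3) with the first $u_j$ that does not exceed $u$. As $j\asymp u^{-1/N}$, this gives

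$$\|b_u(x)\|\le Cu^{\alpha-1/N}+C\rho\,u^{1/N}.$$

Because $x\in\mathcal S_d$, we have $u\le\rho^{d-o(1)}$. So $\|b_u(x)\|\le\rho^{1+\varepsilon}$ for all small $\rho$, where $\varepsilon\in(0,1]$ depends only on $d$, $\gamma$ and $N$. Proposition 4.1, applied with $\rho_0=1,\frac12,\frac13,\dots$, completes the proof. ∎

### 4.4 The drift at a single scale, and proof of Theorem 3.2

Under H2,

$$(u/\Lambda)^{1/d}\le\rho(u,x)\le(\Lambda u)^{1/d}\qquad(x\in\mathcal S).\tag{14}$$

The next lemma touches the support with an empty ball. A volume count, in the spirit of the Alexandrov–Bakelman–Pucci argument [2], selects a ball from whose surface the nearby mass stands well away.

**Lemma 4.2** *Assume H1 and H2, with $d$ not an integer, and let $K\ge1$. There is $D=D(n,d,\Lambda,K)\ge1$ with the following property. Let $0<r\le1$, and let $P_x$, $x\in\mathcal S$, be probability measures on $\mathcal S$ such that*

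$$\int\|y-x\|^2P_x(dy)\le Kr^2,\qquad P_x\ge K^{-1}r^{-d}\,F|_{B(3r,x)}.$$

*Then every $x_0\in\mathcal S$ lies within $2Dr$ of a point $z\in\mathcal S$ for which*

$$\Big\|\int(y-x)\,P_x(dy)\Big\|\ge\frac r{4D}\qquad\text{for all }x\in\mathcal S\cap B(r/D,z).$$

*Proof.* Divide lengths by $r$ and $F$ by $r^d$, so that $r=1$. Let $\ell=\lceil d\rceil$, so that $\ell-1<d<\ell\le n$. By H2, the set $\mathcal S\cap B(2D,x_0)$ is covered by at most $CD^d$ unit balls $B_i$ centered in $\mathcal S$. Let $\mu_i$ be the normalized restriction of $F$ to $B_i$, and put

$$N_i(v)=\iint\big|\,\|y-v\|^2-\|y'-v\|^2\big|\,\mu_i(dy)\,\mu_i(dy'),\qquad T=2K\Lambda(K+4).$$

We claim that

$$\operatorname{vol}\{v\in B(D,x_0):N_i(v)\le T\}\le CT^\ell D^{n-\ell},\tag{15}$$

with $C$ independent of $D$.

By H2, the $\theta$-neighborhood of an affine subspace of dimension at most $\ell-1$ has $\mu_i$-measure at most $C\theta^{d-\ell+1}$. Fix $\theta>0$ so that this is at most $1/(2\ell)$. Draw $Y_0,\dots,Y_\ell$ independently from $\mu_i$. With probability at least $\frac12$, each of $Y_1,\dots,Y_\ell$ is at distance at least $\theta$ from the affine span of its predecessors. If $N_i(v)\le T$, then with probability at least $\frac34$,

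$$\big|\,\|Y_j-v\|^2-\|Y_0-v\|^2\big|\le4\ell T\qquad(j=1,\dots,\ell).$$

Both events thus occur with probability at least $\frac14$. The differences in the last display are affine in $v$, with gradients $2(Y_0-Y_j)$. On the first event, the inequalities therefore confine $v\in B(D,x_0)$ to a set of volume at most $C(T/\theta)^\ell D^{n-\ell}$. Fubini's theorem proves (15).

The sets in (15) have total volume at most $CT^\ell D^{n-(\ell-d)}$. Since $\ell>d$, we can fix $D$ so large that they do not cover $B(D,x_0)$. Choose $v$ in this ball with $N_i(v)>T$ for all $i$, and let $z$ be a point of $\mathcal S$ nearest to $v$. Then $\|z-v\|\le D$, so $z$ lies in some $B_i$.

The function $\phi(y)=\|y-v\|^2-\|z-v\|^2$ is nonnegative on $\mathcal S$. Hence $\int\phi\,d\mu_i\ge N_i(v)/2>T/2$. Let $x\in\mathcal S\cap B(1/D,z)$. Then $\phi(x)\le3$ and $B_i\subset B(3,x)$, so

$$\int\phi\,dP_x\ge\frac{T}{2K\Lambda}=K+4.$$

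Now integrate the identity $\phi(y)=\phi(x)+2\langle x-v,y-x\rangle+\|y-x\|^2$ against $P_x$. This gives

$$2\Big\langle x-v,\int(y-x)\,P_x(dy)\Big\rangle\ge1.$$

As $\|x-v\|\le2D$, the lemma follows. ∎

Let $x_0$ range over a maximal $7Dr$-separated subset of $\mathcal S$. This subset has at least $cr^{-d}$ points, and the resulting balls $B(r/D,z)$ are disjoint. So the conclusion of the lemma holds on a set of probability at least $c$.

*Proof of Theorem 3.2.* By (14), the lemma applies to $P_x=F_{x,u}$ with $r=\frac14(u/\Lambda)^{1/d}$. Together with $\|b_u(x)\|\le\rho(u,x)$, it gives

$$\int\|b_u\|^2\,dF\asymp u^{2/d}\qquad(0<u\le1).$$

The first assertion follows from (7) and (2).

Now fix $k$. By (2) and (14), the lemma also applies to $P_x=\mathbf EF_{x,U}$, with $r$ a small multiple of $m^{-1/d}$. Hence $\int\|\mathbf Eb_U\|\,dF\asymp m^{-1/d}$.

Let $\chi(s)$ be the probability that the majority of $k$ independent labels is 1, when each is 1 with probability $\frac12+s$. This is a polynomial with $\chi'>0$ on $(-\frac12,\frac12)$. Since $R_{m,k}(x)=\frac12+g(x)-2g(x)\,\mathbf E\chi(g_U(x))$, we have, uniformly over affine problems,

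$$R_{m,k}(x)-R_{\infty,k}(x)=-2g(x)\,\chi'(g(x))\,\langle a,\mathbf Eb_U(x)\rangle+O(m^{-2/d}).\tag{16}$$

As $a_0$ varies, $g(x)$ covers $[-\frac14,\frac14]$. Taking absolute values and integrating over $a_0$, $a$ and $x$ proves the second assertion. ∎

### 4.5 Proof of Theorem 3.3

We must show that one decision surface meets many of the points supplied by Lemma 4.2, at all small scales, and that the drift there is not tangent to it. It suffices to treat $q$ in a fixed bounded cube $\mathcal K$ of coefficients. Write $q(x)=q_1(x)+\langle a,x\rangle-a_0$, where $q_1$ contains the terms of degrees two and three.

*Step 1: slices.* We use Kaufman's Fourier method [12]. Let $\sigma$ be a measure on $\mathcal S\times\mathbb R$, not depending on $q$, whose first marginal $\nu$ satisfies $\nu\le CF$. Let $\Phi_\sigma$ be the Fourier transform of its image under $(x,\tau)\mapsto g(x)+a_0-\tau$. This image does not depend on $a_0$. Bounding the indicator of the range of $a$ by a Gaussian, and using H2, we get

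$$\int|\Phi_\sigma(\omega)|^2\,da\le C\iint e^{-\omega^2\|x-y\|^2/2}\,\nu(dx)\,\nu(dy)\le C\min(1,|\omega|^{-d}).$$

This is integrable in $\omega$, because $d>1$. So the image has a square-integrable density for almost every $(q_1,a)$. Its value at $a_0$ is

$$h_\sigma(q)=\lim_{t\downarrow0}\frac{\sigma\{|g(x)-\tau|\le t\}}{2t},$$

which exists and is finite for almost every $q$. Write $h_Q$ for $h_\sigma$ when $\sigma=F|_Q\otimes\delta_0$. In particular $h=h_{\mathcal S}$ exists, and the upper bound of the theorem follows from (8) and (14).

Plancherel's theorem gives two further estimates. First,

$$\int_{\mathcal K}h_Q^2\,dq\le C\iint_{Q\times Q}\|x-y\|^{-1}\,F(dx)\,F(dy).\tag{17}$$

Second, suppose that $\sigma$ arises from $F|_Q\otimes\delta_0$ by moving mass a distance at most $Cr$. Then the two Fourier transforms differ by at most $Cr|\omega|$, and so

$$\int_{\mathcal K}(h_\sigma-h_Q)^2\,dq\le C\int\min(r^2\omega^2,|\omega|^{-d})\,d\omega\le Cr^{2(d-1)/(d+2)}.\tag{18}$$

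For almost every $q$ with $h>0$, there are two dyadic cubes $Q_1,Q_2$ at positive distance with $h_{Q_1}>0$ and $h_{Q_2}>0$. Indeed, $h=\sum_Qh_Q$ over the half-open dyadic cubes of any one size. If no such pair exists, at most $3^n$ terms are positive, and $\sum_Qh_Q^2\ge3^{-n}h^2$ at every size. But by (17), the integral of this sum tends to zero with the size.

There are countably many pairs of cubes. We may therefore fix $Q_1,Q_2$ and consider only those $q$ for which both densities are positive.

*Step 2: many points with large drift lie near the surface.* For a large integer $j$, put $r=2^{-j/d}$ and $\delta=j^{-3/2}$. Choose a $\delta2^{-j}$-net of $O(1/\delta)$ values $u'$ in $[2^{-j-1},2^{-j}]$. Choose also a $\delta$-net of polynomials $q'$ in $\mathcal K$, with cardinality bounded by a power of $j$.

For each $u'$ and $i=1,2$, we construct a measure $\nu_i$. Cut $Q_i\cap\mathcal S$ into cells by a grid of mesh $r$. By Lemma 4.2, within $Cr$ of each cell there is a ball of radius $cr$, centered in $\mathcal S$, at whose points in $\mathcal S$ we have $\|b_{u'}\|\ge cr$. Spread the mass of the cell over that ball in proportion to $F$. Each cell has mass at most $Cr^d$, each ball has mass at least $cr^d$, and the balls have bounded overlap. Thus the resulting measure satisfies $\nu_i\le CF$.

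Given also $q'$, let $s(x)\in\{-1,1\}$ be the sign of $\langle\nabla(g_0+q')(x),b_{u'}(x)\rangle$, with $s(x)=1$ when this vanishes. Let $\sigma$ have first marginal $\nu_i$, with $-s(x)\tau$ conditionally uniform on $[\delta r,2\delta r]$. For almost every $q$,

$$h_\sigma(q)=\frac{\nu_i\{x:\ \delta r\le-s(x)g(x)\le2\delta r\}}{\delta r}.$$

The bound (18) decays exponentially in $j$, so it remains summable over all $j$, $u'$ and $q'$. For almost every $q$, therefore,

$$\max_{i,u',q'}|h_\sigma(q)-h_{Q_i}(q)|\to0\qquad(j\to\infty).\tag{19}$$

*Step 3: the drift is seldom tangent in both cubes.* For a constant $C_1$ to be fixed in Step 4, put

$$G_i(q)=\frac{\nu_i\{|g|\le2\delta r,\ |\langle\nabla g,b_{u'}\rangle|\le C_1\delta r\}}{\delta r}.$$

A cubic polynomial can be given arbitrary values and gradients at two distinct points. So the linear map $q\mapsto(q(x),\nabla q(x),q(y),\nabla q(y))$ is onto. By compactness, it is uniformly so for $x,y\in\mathcal S$ at distance bounded below.

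For large $j$, this applies to the supports of $\nu_1$ and $\nu_2$, on which $\|b_{u'}\|\ge cr$. The two conditions at $x$ and the two at $y$ therefore hold on a subset of $\mathcal K$ of volume at most $C(\delta r)^2\delta^2$. By Fubini's theorem, $\int_{\mathcal K}G_1G_2\,dq\le C\delta^2$. The sum over $u'$ is at most $C\delta$, which is summable in $j$. For almost every $q$, therefore,

$$\max_{u'}G_1(q)G_2(q)\to0\qquad(j\to\infty).\tag{20}$$

*Step 4: counting errors.* Fix $q$ satisfying (19) and (20). Let $j$ be large and $u\in[2^{-j-1},2^{-j}]$. Choose the net points $u'$ and $q'$ nearest to $u$ and $q$, and choose the $i$ for which $G_i(q)$ is smaller. By (19), (20) and $\nu_i\le CF$, the set on which

$$\delta r\le-sg\le2\delta r\qquad\text{and}\qquad|\langle\nabla g,b_{u'}\rangle|>C_1\delta r$$

has probability at least $c\delta r$. On this set, Taylor's formula, (3) and (14) give

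$$g_u=g+\langle\nabla g,b_u\rangle+O(r^2)=\langle\nabla g,b_{u'}\rangle+O(\delta r),$$

$$\langle\nabla(g_0+q'),b_{u'}\rangle=\langle\nabla g,b_{u'}\rangle+O(\delta r).$$

The implied constants depend only on $F$, $g_0$ and $\mathcal K$, and we take $C_1$ larger than both. Then $g_u$ has the sign $s$, which is opposite to that of $g$. For all small $u$, it follows that

$$\int_{\{gg_u\le0\}}|g|\,dF\ge c\delta^2r^2\ge\frac{c\,u^{2/d}}{\log^3(1/u)}.$$

By (4), (5) and (2), $\Delta_{m,k}\ge c(k/m)^{2/d}/\log^3m$ whenever $k/m$ is small. This proves the lower bound when $(k/m)^{1/d}\ge c_1k^{-1/2}$, for any fixed $c_1>0$.

In the remaining case, take $c_1$ so small that $|g_U-g|\le1/(16\sqrt k)$ on $\mathcal S$ whenever $U\le8k/m$. The third inequality in (5) then gives

$$\Delta_{m,k}\ge c\int_{\{|g|\le1/(16\sqrt k)\}}|g|\,dF\ge\frac ck,$$

where the last step uses $h>0$. ∎

## 5 Examples

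### 5.1 A Cantor distribution

The leading term of (16) has a sign, so it might cancel when integrated over $x$. This example shows that it can survive in the total risk. Periodic factors like the one below are familiar from neighbor distances on fractals [1].

Let $X=\sum_{i\ge1}D_i15^{-i}$, with independent digits uniform on $\{0,1,3\}$. Then H2 holds with $d=\log3/\log15$. Take $k=1$ and $g(x)=ax-a_0$. If $X'$ is the nearest neighbor of $X$, then

$$R_{m,1}-R_{\infty,1}=-2a\,\mathbf E[g(X)(X'-X)].$$

First let the sample size be Poisson with mean $t$, and put $X'=X$ if the sample is empty. Define

$$v(t)=\mathbf E[X'-X],\qquad w(t)=\mathbf E[(X-\mathbf EX)(X'-X)].$$

The first digit divides $\mathcal S$ into three cells. If the cell of $X$ is occupied, it contains $X'$. Self-similarity gives

$$v(3t)=\frac{v(t)+e(t)}{15},\qquad w(3t)=\frac{w(t)}{15^2}+O(\exp(-t)),$$

where $e(t)$ is the contribution to $15\,\mathbf E[X'-X]$ from the event that the cell of $X$ is empty. The second recursion yields $w(t)=O(t^{-2/d})$.

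To bound $e(t)$, write $15(X'-X)$ as the change in the first digit plus a remainder of size at most $3/14$. Put $P=\exp(-t)(1-\exp(-t))^2$. There are two cases.

- The cell of $X$ is empty and both others are occupied. This has probability $P$, and the mean change of digit is $(1-1-2)/3=-2/3$.
- The cell of $X$ is empty and exactly one other is occupied. The mean change of digit is zero by symmetry. The remainder also has mean zero when that cell holds a single point. The other outcomes in this case have total probability at most $2P$.

Thus $-2P\le e(t)\le(-\frac23+\frac9{14})P<0$. Since $3^{1/d}=15$, iterating the first recursion gives $t^{1/d}v(t)=\varpi(\log_3t)+o(1)$, where

$$\varpi(s)=\sum_{i\in\mathbb Z}15^{s+i}\,e(3^{s+i})$$

is continuous, strictly negative, and of period one.

Finally, couple the Poisson sample of mean $m$ with a sample of size $m$ by nesting them. The two neighbors differ with probability $O(m^{-1/2})$, and each has mean square distance $O(m^{-2/d})$ from $X$. By the Cauchy–Schwarz inequality, the expectations above change by $o(m^{-1/d})$. Therefore

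$$R_{m,1}=R_{\infty,1}-2a\,\mathbf E[g(X)]\,\varpi(\log_3m)\,m^{-1/d}+o(m^{-1/d}).$$

The first-order term, absent from the expansion in [20], is present whenever $a\,\mathbf E[g(X)]\ne0$.

### 5.2 Distributions that nearly fill the space

The natural measure on the Menger sponge in $\mathbb R^3$ satisfies H2 with $d=\log20/\log3\approx2.73$. Theorems 3.2 and 3.3 give the optimal exponent $2/(d+2)\approx0.423$. The classical exponent is $4/7\approx0.571$ in three dimensions and $4/9\approx0.444$ in five. In general, under the hypotheses of these theorems, lowering the dimension from $n$ to a noninteger $d>n/2$ makes the classifier converge more slowly.

Holes in the support are not needed. Let the coordinates of $X$ have independent binary digits, each equal to 1 with probability $\theta\in(0,1)\setminus\{\frac12\}$. After rescaling, the support is a cube in $B(1,0)$. The local dimension is almost everywhere $d=nH(\theta)$, where $H$ is the binary entropy in bits.

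Every coordinate has a singular continuous distribution. A density on a manifold of positive dimension would give some coordinate an absolutely continuous part, so $F$ is not rectifiable. If $d>1$, Theorem 3.1 shows that no sequence satisfying H3 attains an exponent above $2/(d+2)$ on almost all affine problems. As $\theta\to\frac12$, this ceiling tends to $2/(n+2)$, which is strictly below $4/(n+4)$.

## 6 Concluding remarks

The second-order rates of the k-nearest-neighbor classifier depend on the geometry of the data as well as on its dimension. In the sense of Theorem 3.1, they require densities on manifolds. For regular distributions of noninteger dimension, the first-order bound is the true rate even for affine posteriors. The loss belongs to the rule: in regression, Gaussian kernel machines and neural networks exploit higher smoothness on sets of fractional box dimension [9, 17].

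Three questions remain open. We do not know whether the exponent $2/(d+2)$ can be exceeded in noninteger dimension when both H2 and H3 are dropped. We have not determined the best logarithmic factor in Theorem 3.3. Finally, Lemma 4.2 relies on positivity, so it does not apply to voting rules that give some neighbors negative weight.
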